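# Lower Bounds and Nearly Matching Algorithms for Connected Submodular Function Maximization With Subquadratic Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many evaluations of a monotone submodular function $f$ are needed to choose a valuable connected set of $K$ nodes in an $n$-node graph, when $f$ is additive over sets at least $h$ hops apart. Wang et al. obtained the approximation ratio $\frac{1-1/e}{2h+2}$ for this problem. We prove that, for every fixed $h\ge3$ and $\frac1{h-1}\le\gamma<1$, no randomized algorithm with $O(n^{1+\gamma})$ value queries has a ratio above $\gamma$ for all $K$. The bound is unconditional. It also holds with unlimited queries if $f$ must be compressed to $O(n^{1+\gamma})$ bits before the graph is read, as in the profit assignment method of Wang et al. and their predecessors. For sufficiently large $h$, we give a polynomial-time profit assignment algorithm with nearly linearly many queries and expected ratio $\frac{1-o(1)}{h}$, where $o(1)$ vanishes as $h$ grows. With these resources, the known ratio can therefore be improved asymptotically by a factor of $\frac{2e}{e-1}\approx3.16$, and by no more. Finally, for every integer $1\le r\le h$, we obtain the ratio $\Omega\big(\frac{1}{r\log^2(2h/r)}\big)$ with $O(n^{1+1/r}\log 2K)$ queries. For $2\le r\le h-1$, this matches the lower bound up to a factor of $O(\log^2(2h/r))$.**

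***Index Terms*— Connected submodular maximization, query complexity, lower bounds, random graphs, approximation algorithms.**

## I. Introduction

Suppose that $K$ unmanned aerial vehicles (UAVs) are to be placed at some of $n$ candidate locations, and that they must form a connected network. The benefit $f(S)$ of a placement $S$, such as the number of users served, has diminishing returns. If the UAVs have limited capacities, evaluating $f(S)$ even once requires assigning users to UAVs. A planner would thus like to evaluate few placements, and preferably to work with a short score for each location.

This is an instance of *connected submodular function maximization*. Distant UAVs share no users, so $f(A\cup B)=f(A)+f(B)$ once $A$ and $B$ are at least $h$ hops apart. A sequence of studies [1]–[4] exploits this property by assigning greedy profits to the nodes and then searching for a tree of large profit. The latest, by Wang et al. [1], reaches the ratio $\frac{1-1/e}{2h+2}$, which is the best published ratio in terms of $h$ that we know. On the negative side, the barrier $1-1/e$ is inherited from the cardinality constraint [5], [6]. We know of no published lower bound that depends on $h$.

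Is the loss of a factor proportional to $h$ an artifact of the tree decompositions in these analyses, or is the missing value invisible in the profits? We show that it is invisible to every short labeling computed from $f$ alone, and to every algorithm with nearly linearly many queries.

### A. Novelty

Our hard functions give each node the value 1, and subtract a discount of about $1-\gamma$ for each edge of a random graph of degree about $n^\gamma$. The exponent $\gamma$ then controls three quantities at once:

- A connected set is worth at most about $\gamma$ per additional node.
- There are about $n^{1+\gamma}$ places to hide a star whose discounts have been canceled.
- The graph has diameter about $1/\gamma$, which bounds the hop parameter.

The underlying set function is the predimension used in model theory and in the study of sparse random graphs [8]–[10]. To our knowledge, it has not been used for value query lower bounds before.

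On the algorithmic side, we avoid both the factor $1-1/e$ and the factor $1/2$ in the ratio of [1] when $h$ is large. We use only nodes of nearly average profit or more, and we confine the approximate tree computation to a small part of the budget.

### B. Contributions

1. **Lower bounds (Theorems 1 and 2).** Fix $h\ge3$, $K\ge2$ and $\frac1{h-1}\le\gamma<1$. No ratio above $\gamma+\frac{1-\gamma}{K}$ is attainable with $O(n^{1+\gamma})$ queries, or from an $O(n^{1+\gamma})$-bit summary of $f$ computed without the graph. This holds even when an optimal solution is spanned by a star.
2. **A nearly matching trade-off (Theorem 3).** For each integer $1\le r\le h$, a deterministic polynomial-time algorithm with $O(n^{1+1/r}\log2K)$ queries has ratio $\Omega\big(\frac1{r\log^2(2h/r)}\big)$.
3. **The asymptotically optimal constant (Theorems 4 and 5).** We compute two labels per node, without the graph, using $O(\varepsilon^{-1}n\log n)$ queries. For every $h\ge2$, they yield the ratio of [1] up to a factor $(1-\varepsilon)^2$. For sufficiently large $h$ and a suitable $\varepsilon$, they yield the expected ratio $\frac1h\big(1-O((\log^2h/h)^{1/3})\big)$.

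The lower bounds do not cover $h=2$. The constants in Theorems 3 and 5 are large, so these theorems improve on the ratio of [1] only for large $h$.

Section II fixes the model. Section III proves the lower bounds, and Sections IV and V give the algorithms. Section VI discusses earlier work, and Section VII concludes.

## II. Preliminaries

### A. System Model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. The hop distance between two nodes or two nonempty sets is denoted by $\mathcal L(\cdot,\cdot)$. The diameter of a node set is always measured in $G$.

The function $f:2^V\to\mathbb Z^{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. It is *$h$-hop independent* if $f(A\cup B)=f(A)+f(B)$ for all nonempty $A,B$ with $\mathcal L(A,B)\ge h$. This is the partial additivity property of [1].

We write $f(A\mid B)=f(A\cup B)-f(B)$ and $f_{\max}=\max_vf(\{v\})$, and we assume $f_{\max}>0$. Logarithms are binary.

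### B. Problem Definition

Given $G$, $h$, an $h$-hop independent function $f$ and a budget $K\le n$, the goal is to maximize $f(S)$ over connected sets of $K$ nodes. A smaller connected set can always be extended to $K$ nodes without loss. We fix an optimal set $S^*$, a spanning tree $T^*$ of $G[S^*]$, and the value $OPT=f(S^*)$. Note that $f_{\max}\le OPT\le Kf_{\max}$.

A randomized algorithm has ratio $\alpha$ if it always returns a feasible set and its expected value is at least $\alpha\,OPT$ on every instance. Polynomial time means polynomial in $n$, $h$ and $\log f(V)$.

### C. Two Models of Access to Function f

A *query algorithm* knows $G$, $h$ and $K$. It may adaptively ask for $f(S)$ for arbitrary sets $S$, feasible or not.

A *summary scheme* has two stages, which may share random bits. The first knows $V$, $f$, $h$ and $K$, but not $E$, and writes a bit string. The second knows $G$, $h$, $K$ and the string, and must choose a solution without access to $f$. Algorithm 2 of [1] is a summary scheme whose string consists of $n$ profits.

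Our lower bounds place no limit on running time. In them, $n$ tends to infinity, and the constant in $O(n^{1+\gamma})$ may depend on $h$, $K$ and $f(V)$.

### D. Profits and a Related Problem

Let $U=\{u_1,\dots,u_s\}$ be an ordered set of nodes. Its *profits* are $p(u_i)=f(\{u_i\}\mid\{u_1,\dots,u_{i-1}\})$, and $p(v)=0$ for $v\notin U$. Put $p(S)=\sum_{v\in S}p(v)$. Let $\Gamma(X)$ be the set of nodes within $h-1$ hops of $X$, with $\Gamma(\emptyset)=\emptyset$.

The next lemma is the idea behind the profit assignment of Khuller et al. [2].

*Lemma 1:* For all $S,X\subseteq V$, we have $p(S)\le f(S)$ and $p(\Gamma(X))\ge f(X)-f(X\mid U)$.

*Proof:* Add the nodes of $S\cap U$ in their order in $U$. By submodularity, each gains at least its profit, which proves the first claim. For the second, let $Y=U\setminus\Gamma(X)$. Independence and $p(U)=f(U)$ give
$$f(X\cup U)\ge f(X\cup Y)=f(X)+f(Y)\ge f(X)+f(U)-p(\Gamma(X)).\qquad\blacksquare$$

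The *size* of a walk is its number of nodes, counted with repetition.

*Lemma 2:* For every integer $b\ge1$, the nodes of a tree with $m$ edges can be covered by at most $2m/b+1$ walks of size at most $b$.

*Proof:* An Euler tour has size $2m+1$. Cut it into $\lceil(2m+1)/b\rceil\le2m/b+1$ walks. ■

The *Quota Steiner Tree (QST)* problem asks for a tree with the fewest edges whose profit reaches a given quota. It has a polynomial-time 2-approximation algorithm [13], [14]. As in [1], binary search on the quota gives the following.

*Fact 1:* Given nonnegative integer profits, one can find in polynomial time a connected set of at most $K$ nodes whose profit is at least that of every connected set of at most $\lceil K/2\rceil$ nodes.

## III. Lower Bounds

Throughout this section, fix integers $h\ge3$ and $K\ge2$, and reals $\frac1{h-1}\le\gamma<1$ and $\varepsilon>0$. We will rule out the ratio
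$$\alpha=\gamma+\frac{1-\gamma}{K}+\varepsilon .$$
By raising $\gamma$ slightly and halving $\varepsilon$, we may assume that $\gamma$ is rational.

### A. Basic Idea of the Construction

For a graph $J$ on $V$, let $m_J(A)$ count the edges of $J$ inside $A$. For a discount $\theta>0$, define
$$\delta_J(A)=|A|-\theta\,m_J(A).$$
This function is submodular, because $m_J$ is supermodular. It is small on connected sets, but it is not monotone.

Minimizing over supersets restores monotonicity, but $\delta_J$ is negative on large sets when $J$ has large degree. We therefore minimize only over supersets of bounded size, and cap the result. Submodularity survives if all small subgraphs of $J$ are sparse. A random graph has this property together with many edges and a small diameter.

### B. Construction of the Instances

For a small rational $\eta>0$, put
$$\theta=1-\gamma-2\eta,\qquad M=\lceil K/\eta\rceil,\qquad\mu=1+\gamma(K-1),$$
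$$\lambda=K-\theta(K-1),\qquad\Lambda=\mu+\theta(K-1).$$
As $\eta\to0$, we have $\lambda\to\mu$ and $\Lambda\to K$. Fix $\eta$ so that $\theta>0$ and
$$\lambda/\Lambda\le\mu/K+\varepsilon/2=\alpha-\varepsilon/2.\tag{1}$$
Then $0<\Lambda\le K\le M$. None of these parameters depends on $n$.

We use a classical result on the binomial random graph $\mathbb G(n,\pi)$.

*Fact 2 (Bollobás [15]):* For a fixed integer $\ell\ge2$ and a fixed $c$ with $1/\ell<c<1$, the graph $\mathbb G(n,n^{c-1})$ has diameter at most $\ell$ with probability tending to 1.

Below, a *star* has one center, $K-1$ leaves and $K-1$ edges.

*Lemma 3:* For all sufficiently large $n$, there are graphs $H_0\subseteq H$ on $n$ nodes, and stars $F_1,\dots,F_N$ in $H$ with $N\ge n^{1+\gamma+\eta}/(6K)$, such that:

(i) $H_0$ has diameter at most $h-1$;

(ii) $\delta_H(A)\ge\eta|A|$ whenever $|A|\le2M$;

(iii) $H_0,F_1,\dots,F_N$ are pairwise edge-disjoint;

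(iv) $\delta_H(A)\ge\mu$ whenever $|A|\le M$ and $A\supseteq V(F_i)$ for some $i$.

*Proof:* Let $\pi=n^{\gamma+\eta-1}=n^{-(\theta+\eta)}$. Draw $H_0$ and $H_1$ independently from $\mathbb G(n,\pi)$, and let $H=H_0\cup H_1$. With probability tending to 1, (i) holds by Fact 2. With probability tending to 1, $H_1$ also has at least $n^{1+\gamma+\eta}/3$ edges outside $H_0$, since their number is binomial with mean $(\frac12-o(1))n^{1+\gamma+\eta}$.

For $a\le2M$ and $b\le\binom a2$, let $X_{a,b}$ count the sets of $a$ nodes that span exactly $b$ edges of $H$. Its expectation is $O(n^a(2\pi)^b)$. There are constantly many pairs $(a,b)$. By Markov's inequality, with probability tending to 1, all of them satisfy
$$X_{a,b}\le n^{a-(\theta+\eta)b}\log n.\tag{2}$$
Fix an outcome with all these properties.

For large $n$, (2) forces $X_{a,b}=0$ when the exponent is negative. Hence $m_H(A)\le|A|/(\theta+\eta)$ for $|A|\le2M$. This gives $\delta_H(A)\ge\eta|A|/(\theta+\eta)\ge\eta|A|$, which is (ii).

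Call a star *bad* if its nodes lie in a set $A$ with $|A|\le M$ and $\delta_H(A)<\mu$. The exponent in (2) for such a set is less than $\mu$. There are thus $O(n^\mu\log n)$ such sets, and $O(n^\mu\log n)$ bad stars.

On the other hand, a graph with at least $n^{1+\gamma+\eta}/6$ edges has average degree $\Omega(n^{\gamma+\eta})$. By convexity, it contains
$$\Omega\big(n^{1+(\gamma+\eta)(K-1)}\big)=\Omega\big(n^{\mu+\eta(K-1)}\big)$$
stars. Every subgraph of $H$ with that many edges therefore contains a star that is not bad.

Start from the edges of $H_1$ outside $H_0$. Repeatedly select a star that is not bad and delete its edges, until fewer than $n^{1+\gamma+\eta}/6$ edges remain. At least $n^{1+\gamma+\eta}/(6K)$ stars are selected, and they satisfy (iii) and (iv). ■

For each spanning subgraph $J$ of $H$, define
$$f_J(S)=\min\Big(\{\Lambda\}\cup\{\delta_J(A):S\subseteq A\subseteq V,\ |A|\le M\}\Big).\tag{3}$$

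*Lemma 4:* The function $f_J$ has the following properties.

(a) It is monotone and submodular, and $f_J(\emptyset)=0$.

(b) It is $h$-hop independent in every graph $G\supseteq H_0$ on $V$.

(c) If $|S|=K$ and $J[S]$ is connected, then $f_J(S)\le\lambda$.

(d) If $J$ contains no edge of $F_i$, then $f_J(V(F_i))=\Lambda$.

*Proof:* (a) Monotonicity is immediate from (3). Since $\delta_J\ge\delta_H$, Lemma 3(ii) applies to $\delta_J$ as well. Together with $\delta_J(\emptyset)=0$, it gives $f_J(\emptyset)=0$.

Take $S,T\subseteq V$. If $f_J(S)=\Lambda$, then $f_J(S\cup T)\le f_J(S)$ and $f_J(S\cap T)\le f_J(T)$, which gives the submodular inequality. The case $f_J(T)=\Lambda$ is symmetric.

Otherwise, let $A$ and $B$ attain the minimum in (3) for $S$ and $T$. Then
$$f_J(S)+f_J(T)=\delta_J(A)+\delta_J(B)\ge\delta_J(A\cup B)+\delta_J(A\cap B).$$
By (3), $\delta_J(A\cap B)\ge f_J(S\cap T)$. If $|A\cup B|\le M$, then likewise $\delta_J(A\cup B)\ge f_J(S\cup T)$. If $M<|A\cup B|\le2M$, then Lemma 3(ii) gives
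$$\delta_J(A\cup B)\ge\eta M\ge K\ge\Lambda\ge f_J(S\cup T).$$
This proves submodularity.

(b) By Lemma 3(i), no two nonempty sets are $h$ or more hops apart in $G$.

(c) Take $A=S$ in (3), and use $m_J(S)\ge K-1$.

(d) If $A\supseteq V(F_i)$ and $|A|\le M$, then Lemma 3(iv) gives $\delta_J(A)\ge\delta_H(A)+\theta(K-1)\ge\Lambda$. ■

Multiplying by a common denominator of $\theta$ and $\Lambda$ makes all the functions $f_J$ integer-valued and bounded independently of $n$. Scaling does not affect ratios, so we keep the form (3).

### C. Lower Bound Analysis

*Theorem 1:* Fix $h\ge3$, $K\ge2$, $\frac1{h-1}\le\gamma<1$ and $\varepsilon>0$. No randomized algorithm with $O(n^{1+\gamma})$ value queries has ratio $\gamma+\frac{1-\gamma}K+\varepsilon$. This holds even on instances where $f$ is bounded independently of $n$ and an optimal solution is spanned by a star.

*Proof:* Let $G=H$. Put $f_0=f_H$, and let $f_i=f_{H-E(F_i)}$ for $1\le i\le N$. By Lemma 4, each $(G,f_i)$ with $i\ge1$ is a valid instance with $OPT=\Lambda$, attained by $F_i$. Every feasible set $S$ has $f_0(S)\le\lambda$.

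We claim that, for every $S\subseteq V$, at most $M^2$ indices $i$ satisfy $f_i(S)\ne f_0(S)$. We always have $f_0(S)\le f_i(S)\le\Lambda$, so assume $f_0(S)<\Lambda$. Let $A$ attain the minimum in (3) for $f_0(S)$. If no edge of $F_i$ lies inside $A$, then $f_i(S)\le\delta_H(A)=f_0(S)$. The set $A$ spans at most $M^2$ edges and the stars are edge-disjoint, so the claim follows.

Consider an algorithm with at most $q=O(n^{1+\gamma})$ queries, and fix its random bits. Run it on $f_0$, cutting it off if it attempts more than $q$ queries. Count its output, if any, as one more query. By the claim, $f_i$ agrees with $f_0$ on all these sets for all but $(q+1)M^2$ indices $i$. For each agreeing index, the run on $f_i$ is identical and returns a set of value at most $\lambda$.

Now average over the random bits and over a uniformly random $i$. Some instance $(G,f_i)$ has expected ratio at most
$$\frac\lambda\Lambda+\frac{(q+1)M^2}{N}=\frac\lambda\Lambda+O(n^{-\eta}).$$
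By (1), this is less than $\alpha$ for large $n$. ■

*Theorem 2:* Fix $h\ge3$, $K\ge2$, $\frac1{h-1}\le\gamma<1$ and $\varepsilon>0$. No randomized summary scheme with $O(n^{1+\gamma})$ bits has ratio $\gamma+\frac{1-\gamma}K+\varepsilon$. This holds under the same restrictions on the instances as in Theorem 1.

*Proof:* Let $t=K\,2^{\lceil5/\varepsilon\rceil}$ and $g=\lfloor N/t\rfloor$. Arrange $gt$ of the stars as $F_{i,j}$, with $1\le i\le g$ and $1\le j\le t$. For $x\in\{1,\dots,t\}^g$, define
$$J_x=H-\bigcup_{i=1}^gE(F_{i,x_i}),\qquad G_i=H_0\cup F_{i,1}\cup\dots\cup F_{i,t}.$$
By Lemma 4, each $(G_i,f_{J_x})$ is a valid instance with $OPT=\Lambda$, attained by $F_{i,x_i}$. By Lemma 3(iii), every edge of $G_i$ outside $F_{i,x_i}$ belongs to $J_x$.

Fix the random bits of the scheme, and choose $x$ uniformly. The summary $\sigma$ has $b=O(n^{1+\gamma})$ bits. It depends on $x$ but not on $i$.

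On input $(G_i,\sigma)$, the second stage returns a connected set $S$. Choose a spanning tree of $G_i[S]$ by a fixed rule. Let $I_i(\sigma)$ be the set of indices $j$ such that this tree uses an edge of $F_{i,j}$. Then $|I_i(\sigma)|<K$. If $x_i\notin I_i(\sigma)$, the tree lies in $J_x$, so $f_{J_x}(S)\le\lambda$.

Let $s_i=\Pr[x_i\in I_i(\sigma)]$, and let $s$ be the average of the $s_i$. Write $\mathbb H$ for entropy. Conditioning on whether $x_i\in I_i(\sigma)$ gives
$$\mathbb H(x_i\mid\sigma)\le1+s_i\log K+(1-s_i)\log t.$$
Summing over $i$, we obtain
$$g\log t-b\le\mathbb H(x\mid\sigma)\le g\big(1+\log t-s\log(t/K)\big).$$
For large $n$ we have $b\le g$, and hence $s\le2/\log(t/K)\le2\varepsilon/5$.

The ratio, averaged over $x$, $i$ and the random bits, is therefore at most $\lambda/\Lambda+2\varepsilon/5$. By (1), this is less than $\alpha$. ■

Take $\gamma=\frac1{h-1}$ and let $K$ grow. Theorem 2 shows that Algorithm 2 of [1] cannot be lifted above $\frac1{h-1}$ by a better tree decomposition, an exact QST solver, or any other rule for computing the profits from $f$.

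Theorem 1 also applies to the small-diameter result of [1], which gives the ratio $1-1/e$ when $T^*$ is a star and uses $O(Kn^4)$ evaluations. For each $h\ge3$ and all large $K$, that guarantee is impossible with $O(n^{1.63})$ queries.

## IV. Approximation Algorithm With $n^{1+1/r}$ Queries

### A. Basic Idea of the Algorithm

We cover the graph by a hierarchy of overlapping clusters. Every walk of size $2^j$ lies in a cluster of diameter $O(r2^j)$, and the hierarchy has at most $n^{1+1/r}$ leaves. This is a truncated form of the multi-embeddings of Bartal and Mendel [17], [18], built by ball growing [16], [19].

A recursive greedy pass, in the style of [20]–[22], then spends one query per leaf. It keeps a group of nodes only if the gain of the group pays for connecting it. After about $\log(h/r)$ levels, each surviving group can also pay for a path of $h-1$ edges, and Lemma 1 finishes the argument.

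### B. Approximation Algorithm

Fix an integer $1\le r\le h$, and put
$$d=\big\lceil\log\big(2\min\{K,h/r\}\big)\big\rceil\ge1.$$
Let $\mathrm{Ball}(v,\rho)$ be the set of nodes within $\rho$ hops of $v$. Define
$$\mathrm{vol}_j(X)=\max_{v\in V}|X\cap\mathrm{Ball}(v,r2^j)|.$$

*Lemma 5:* Given a nonempty $X\subseteq V$ and $1\le j\le d$, one can compute in polynomial time a family $\mathcal C_j(X)$ of nonempty subsets of $X$ such that:

(i) each member has diameter at most $4r2^j$;

(ii) each nonempty subset of $X$ with diameter at most $2^j$ lies in a member;

(iii) $\sum_{C\in\mathcal C_j(X)}|C|\,\mathrm{vol}_j(C)^{1/r}\le|X|\,\mathrm{vol}_{j+1}(X)^{1/r}$.

*Proof:* Start with $Y=X$, and repeat the following until $Y$ is empty. Choose a node $v$ that attains $\mathrm{vol}_j(Y)$, and let $Y_i=Y\cap\mathrm{Ball}(v,(r+i)2^j)$ for $0\le i\le r$. Since $|Y_0|=\mathrm{vol}_j(Y)\ge1$ and $|Y_r|\le\mathrm{vol}_{j+1}(X)$, some $i<r$ satisfies
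$$|Y_{i+1}|\,\mathrm{vol}_j(Y)^{1/r}\le|Y_i|\,\mathrm{vol}_{j+1}(X)^{1/r}.\tag{4}$$
Add $Y_{i+1}$ to the family, and delete $Y_i$ from $Y$.

Each member lies in a ball of radius $2r2^j$, which gives (i). For (ii), consider the first deletion that meets the subset. At that moment the subset lies in $Y$ and is within $2^j$ hops of a node of $Y_i$, so it lies in $Y_{i+1}$. For (iii), sum (4), using $\mathrm{vol}_j(Y_{i+1})\le\mathrm{vol}_j(Y)$ and the fact that the deleted sets partition $X$. ■

The clusters of level $d$ are the members of $\mathcal C_d(V)$. For $j\ge2$, the children of a level-$j$ cluster $C$ are the members of $\mathcal C_{j-1}(C)$. The children of a level-1 cluster are its singletons, which are the leaves and have level 0. Applying Lemma 5(iii) level by level shows that the clusters of each level have total size at most $n^{1+1/r}$.

**Algorithm 1** `ClusterGreedy`

```
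Select(C, W):                     // C is a cluster of level j
    if j = 0 then S ← C
    else
        S ← ∅
        for each child C' of C do S ← S ∪ Select(C', W ∪ S)
    if f(S | W) ≥ 2^j τ then return S else return ∅

Main:
    build the cluster hierarchy
    for i = 0, 1, ..., ⌊log K⌋ do
        τ ← 2^i f_max / (12(d+1)K);  U ← ∅
        for each cluster C of level d do append Select(C, U) to U
        compute the profits p of the ordered set U
        obtain a candidate solution from p by Fact 1
    return the candidate of largest value, extended to K nodes
```

### C. Algorithm Analysis

*Lemma 6:* Suppose that `Select`$(C,W)$ returns $Q$, where $C$ has level $j$.

(a) If $Q\neq\emptyset$, then $Q$ lies in a tree of $G$ with at most $8rj\,f(Q\mid W)/\tau$ edges.

(b) If $P\subseteq C$ is the node set of a walk of size at most $2^j$, then $f(P\mid W\cup Q)\le(j+1)2^j\tau$.

*Proof:* Both claims are immediate for $j=0$. Let $j\ge1$, and use induction.

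(a) The marginal gains of the nonempty sets returned by the children sum to $f(Q\mid W)$, and each is at least $2^{j-1}\tau$. There are thus at most $f(Q\mid W)/(2^{j-1}\tau)$ such sets. By induction, their trees have at most $8r(j-1)f(Q\mid W)/\tau$ edges in total. Joining the trees by paths of at most $4r2^j$ edges each adds at most $8rf(Q\mid W)/\tau$ edges.

(b) Split the walk into at most two walks of size at most $2^{j-1}$. Each lies in a child of $C$. Let $S$ be the set formed before the final test. Induction and submodularity give $f(P\mid W\cup S)\le j2^j\tau$, which suffices if $Q=S$. Otherwise $Q=\emptyset$ and $f(S\mid W)<2^j\tau$, so
$$f(P\mid W)\le f(S\mid W)+f(P\mid W\cup S)\le(j+1)2^j\tau.\qquad\blacksquare$$

*Theorem 3:* For integers $1\le r\le h$, Algorithm 1 runs in deterministic polynomial time and makes $O(n^{1+1/r}\log2K)$ queries. Its approximation ratio is at least
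$$\frac1{1000\,r\,d(d+1)},\qquad\text{where }d\le\lceil\log(2h/r)\rceil.$$

*Proof:* Pass the value $f(W)$ into each call, and return the value of $W$ together with the selected set. Then only the leaves make queries, one each. The profits take at most $n$ more queries per iteration. This proves the bounds on queries and time.

Since $f_{\max}\le OPT\le Kf_{\max}$, some iteration has
$$\frac{OPT}{24(d+1)K}<\tau\le\frac{OPT}{12(d+1)K}.\tag{5}$$
Consider that iteration. By Lemma 2, $T^*$ is covered by at most $2K/2^d+1$ walks of size at most $2^d$. Each lies in a cluster of level $d$. Lemma 6(b) and $2^d<4K$ give
$$f(S^*\mid U)\le(d+1)(2K+2^d)\tau\le OPT/2.$$
Hence $p(\Gamma(S^*))\ge OPT/2$ by Lemma 1.

Call the nonempty sets returned at level $d$ *groups*. They are disjoint, because a leaf selects only a node of positive gain. Each group $Q$ has $p(Q)\ge2^d\tau$, and it lies in a tree with at most $8rd\,p(Q)/\tau$ edges.

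We claim that there are a tree $T$ and a number $\Pi$ with
$$p(T)\ge\Pi\ge K\tau,\qquad|E(T)|\le10rd\,\Pi/\tau.\tag{6}$$

If $K<h/r$, then $2^d\ge2K$. Take any group $Q$, its tree, and $\Pi=p(Q)$.

If $K\ge h/r$, then $2^d\ge2h/r$, so every group satisfies $h-1\le r\,p(Q)/\tau$. Let $\Pi$ be the total profit of the groups that meet $\Gamma(S^*)$. Then $\Pi\ge OPT/2\ge K\tau$. Attach the tree of each such group to $T^*$ by a path of at most $h-1$ edges. The result is connected and has at most $K+(8rd+r)\Pi/\tau\le10rd\,\Pi/\tau$ edges. Any spanning tree of it satisfies (6).

By Lemma 2, $T$ is covered by at most $41rd\,\Pi/(K\tau)$ walks of size at most $\lceil K/2\rceil$. By (5), one of them has profit at least
$$\frac{K\tau}{41rd}>\frac{OPT}{984\,r\,d(d+1)}.$$
Fact 1 finds a feasible set with at least this profit, and Lemma 1 bounds its value from below by its profit. ■

*Corollary 1:* Let $2\le r\le h-1$ be integers. The best ratio attainable for all $K$ with $O(n^{1+1/r}\log2K)$ queries lies between $\Omega\big(\frac1{r\log^2(2h/r)}\big)$ and $\frac1r$.

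*Proof:* Combine Theorem 3 with Theorem 1, applied with $\gamma=1/r$ and arbitrarily large fixed $K$. ■

## V. Approximation Algorithms With Nearly Linear Queries

### A. The Labels

Fix $0<\varepsilon<1/4$. We compute profits by the decreasing-threshold greedy algorithm of Badanidiyuru and Vondrák [23]. The thresholds are $f_{\max},(1-\varepsilon)f_{\max},(1-\varepsilon)^2f_{\max},\dots$, ending with the first one that is at most $f_{\max}/(3n)$.

Start with $U=\emptyset$. For each threshold $\tau$ in turn, scan all nodes, and append $v$ to $U$ if $f(\{v\}\mid U)\ge\tau$. The *labels* of a node $v$ are its profit $p(v)$ and its value $f(\{v\})$. Computing them takes $O(\varepsilon^{-1}n\log n)$ queries and uses neither $E$ nor $K$.

Let $U_\tau$ be the set $U$ after the scan with threshold $\tau$. Submodularity gives
$$f(\{v\}\mid U_\tau)<\tau\ \text{ for all }v,\qquad U_\tau=\{v:p(v)\ge\tau\}.\tag{7}$$

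Both algorithms below access $f$ only through the labels. They are therefore subject to both Theorem 1 and Theorem 2.

### B. Recovering the Known Ratio

The full algorithm of [1] includes a small-diameter routine that makes many graph-dependent queries. We first show that its overall ratio is essentially attainable from the labels alone. The proof uses the same comparison tree as [1], namely $T^*$ with at most $K$ attached paths.

*Theorem 4:* For every $h\ge2$ and every fixed $0<\varepsilon<1/4$, the ratio $(1-\varepsilon)^2\frac{1-1/e}{2h+2}$ can be obtained from the labels in deterministic polynomial time.

*Proof:* One candidate comes from Fact 1. For the others, enumerate all sets of at most $4/\varepsilon$ nodes, compute a minimum Steiner tree of each [24], and keep the trees with at most $K$ nodes. Return the candidate of largest profit. If $K\le2h$, the best single node has profit $f_{\max}\ge OPT/(2h)$. So assume $K>2h$.

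Let $z_1,z_2,\dots$ be the nodes of $U\cap\Gamma(S^*)$ in order, and let $\Pi_i=p(\{z_1,\dots,z_i\})$. When $z_{i+1}$ is appended, its gain is at least $1-\varepsilon$ times the largest available gain. Lemma 1, applied to the current $U$, therefore gives
$$p(z_{i+1})\ge(1-\varepsilon)(OPT-\Pi_i)/K.$$
If there are at least $K$ such nodes, then
$$\Pi_K\ge(1-e^{-(1-\varepsilon)})OPT\ge(1-\varepsilon)(1-1/e)OPT.$$
If there are fewer, Lemma 1 and (7) for the last threshold show that their total profit is at least $\frac23OPT$. In both cases, at most $K$ nodes of $\Gamma(S^*)$ have total profit $\Pi\ge(1-\varepsilon)(1-1/e)OPT$. Call them *terminals*.

Arrange the $2(K-1)$ edge traversals of an Euler tour of $T^*$ as positions on a cycle. For each terminal, insert a block of $h-1$ positions at a visit to its nearest node of $S^*$. The cycle now has fewer than $(h+1)K$ positions.

Consider a window of $b$ consecutive positions, where $h-1\le b\le K-1$. The terminals whose blocks lie entirely in the window can be connected with at most $b$ edges. Each block lies in $b-h+2$ windows. Hence some window holds terminals of total profit at least
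$$\frac{b-h+2}{(h+1)K}\,\Pi .$$

If $K\ge2h/\varepsilon$, take $b=\lceil K/2\rceil-1$. Then $b-h+2\ge(1-\varepsilon)K/2$, and the first candidate is good enough.

If $2h<K<2h/\varepsilon$, take $b=K-1$. Then $b-h+2\ge K/2$. The window holds at most $K/(h-1)\le4/\varepsilon$ terminals, so an enumerated candidate is good enough. ■

### C. Algorithm With an Asymptotically Optimal Ratio

We aim to collect about $K/h$ nodes, each worth about $OPT/K$, by paths of at most $h-1$ edges. The paths start from a backbone of only about $\varepsilon K$ nodes. Finding the backbone is a coverage problem that is determined by the labels, so Algorithm 1 can solve it without further queries to $f$.

For a threshold $\tau$, define
$$V_\tau=\{v:f(\{v\})\ge\tau\},\qquad Z_\tau(S)=U_\tau\cap\Gamma(S\cap V_\tau),\qquad c_\tau(S)=p(Z_\tau(S)).$$
The function $c_\tau$ is a weighted coverage function, so it is monotone and submodular. It is $(2h-1)$-hop independent, because sets that far apart cover disjoint sets of nodes. It is not identically zero, since $\emptyset\ne U_\tau\subseteq V_\tau$.

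By Theorem 3 with $r=1$, Algorithm 1 maximizes $c_\tau$ with ratio $1/\beta$, where
$$\beta=1000\,\lceil\log4h\rceil\,(\lceil\log4h\rceil+1).$$

**Algorithm 2** `BackboneAndPaths`

```
compute the labels;  K' ← ⌈εK⌉
for each threshold τ do
    R ← Algorithm 1 on c_τ, with budget K', hop parameter 2h−1, r = 1
    Z ← Z_τ(R)
    j ← min{ |Z|, ⌊(K − K')/(h − 1)⌋ };  x ← j / |Z|
    score(τ) ← (1 − x) τ + x p(Z)
take the R, Z and j of a threshold with the largest score
choose a uniformly random j-element subset Z' of Z
return R with a shortest path to each node of Z', extended to K nodes
```

### D. Algorithm Analysis

*Lemma 7:* Algorithm 2 returns a feasible set whose expected value is at least the largest score.

*Proof:* The output is connected, and before the extension it has at most $K'+j(h-1)\le K$ nodes. Since $c_\tau(R)>0$, the set $Z$ is nonempty and $R$ contains a node $v\in V_\tau$. Write $Z=\{z_1,\dots,z_s\}$. Submodularity gives
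$$f(Z'\cup\{v\})\ge f(\{v\})+\sum_{z_i\in Z'}f\big(\{z_i\}\mid\{v,z_1,\dots,z_{i-1}\}\big).$$
Each $z_i$ lies in $Z'$ with probability $x$. The right side thus has expectation
$$(1-x)f(\{v\})+xf(Z\cup\{v\})\ge(1-x)\tau+x\,p(Z).\qquad\blacksquare$$

*Theorem 5:* If $0<\varepsilon<1/4$ and $\varepsilon^3h\ge3\beta$, then Algorithm 2 has expected ratio at least $\frac{1-4\varepsilon}h$. It runs in polynomial time and makes $O(\varepsilon^{-1}n\log n)$ queries. In particular, for sufficiently large $h$, it attains the ratio
$$\frac1h\Big(1-O\big((\log^2h/h)^{1/3}\big)\Big).$$

*Proof:* All queries to $f$ are made for the labels. Since $1/\varepsilon\le h$, the running time is polynomial. By Lemma 7, it remains to find one threshold with a large score.

The first threshold is at least $OPT/K$, and the last is at most $OPT/(3K)$. Some threshold therefore satisfies
$$(1-\varepsilon)^2\,OPT/K<\tau\le(1-\varepsilon)\,OPT/K.\tag{8}$$

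Let $X=S^*\cap V_\tau$. Subadditivity gives $f(X)\ge OPT-\tau|S^*\setminus X|$, and (7) gives $f(X\mid U_\tau)\le\tau|X|$. Lemma 1, applied to $U_\tau$, yields
$$c_\tau(S^*)\ge OPT-K\tau\ge\varepsilon\,OPT.$$

By Lemma 2, $T^*$ is covered by at most $2/\varepsilon+1\le3/\varepsilon$ walks of size at most $K'$. One of them has $c_\tau$-value at least $\varepsilon^2OPT/3$. Consequently,
$$p(Z)=c_\tau(R)\ge\frac{\varepsilon^2\,OPT}{3\beta}\ge\frac{OPT}{\varepsilon h}.$$

If $x\ge\varepsilon$, the score is at least $x\,p(Z)\ge OPT/h$.

If $x<\varepsilon$, then $j<|Z|$, so $j=\lfloor(K-K')/(h-1)\rfloor$. This implies
$$j+1\ge\frac{K-K'+1}{h-1}\ge\frac{(1-\varepsilon)K}{h}.$$
Every node of $Z$ has profit at least $\tau$, so $x\,p(Z)\ge j\tau$. By (8), the score is at least
$$(1-\varepsilon)(j+1)\tau\ge\frac{(1-\varepsilon)^4}{h}\,OPT\ge\frac{1-4\varepsilon}{h}\,OPT.$$

For the last statement, take $\varepsilon=1/\lfloor(h/3\beta)^{1/3}\rfloor$. ■

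*Corollary 2:* Let $\alpha_h$ be the supremum of the ratios attainable for all $K$ with $n^{1+o(1)}$ queries, when the hop parameter is fixed at $h$. Then
$$\frac{1-1/e}{2h+2}\le\alpha_h\le\frac1{h-1}\quad\text{for all }h\ge3,\qquad\text{and}\qquad\lim_{h\to\infty}h\,\alpha_h=1.$$
The same holds for summary schemes with $n^{1+o(1)}\log(2f(V))$ bits. Both statements hold with or without the requirement of polynomial time.

*Proof:* The upper bound follows from Theorems 1 and 2, with $\gamma=\frac1{h-1}$ and arbitrarily large fixed $K$. The lower bounds on $\alpha_h$ follow from Theorems 4 and 5. ■

## VI. Related Work

Khuller et al. [2] introduced greedy profits followed by a QST computation, and obtained the ratio $\frac{1-1/e}{12}$ for budgeted connected domination. Lamprou et al. [3] refined this ratio. Xu et al. [4] treated $h$-hop independent functions and proved the ratio $\frac{1-1/e}{2h+3}$, which Wang et al. [1] raised to $\frac{1-1/e}{2h+2}$. Corollary 2 determines the asymptotic limit of this method.

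Other guarantees do not use $h$, and deteriorate with $K$ or $n$. Kuo et al. [25] obtained the ratio $\Omega(1/\sqrt K)$. Cervenjak et al. [7] obtained $\Omega(\epsilon^3/\rho^\epsilon)$, where $\rho$ is the radius of the optimal tree, with a query bound whose exponent in $n$ is $\lceil1/\epsilon\rceil+2$. They also point out that a ratio $\Omega(1/\log^{2+\epsilon}n)$ follows from the polymatroid Steiner algorithm of Călinescu and Zelikovsky [22]. For group coverage, Hajiaghayi and Yun [26] recently found a walk of cost within a constant factor of the optimum that covers an $\Omega(1/\log n)$ fraction of the groups. The ratio in Theorem 3 is bounded below in terms of $h$ and the query exponent alone.

Less is known about lower bounds. Cervenjak et al. [7] report no hardness beyond $1-1/e$ for connected submodular maximization with unit costs. Inamdar et al. [27] extend that barrier to parameterized algorithms for budgeted connected domination. With edge costs and no bound on $h$, nearly logarithmic conditional hardness follows from the group Steiner tree problem [28].

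Our lower bounds borrow several ideas. The function $\delta_J$ and its minimization over supersets come from Hrushovski's constructions [8]. Their link to the random graphs of Shelah and Spencer [9] was developed by Baldwin and Shelah [10]. Balcan and Harvey [11] earlier combined expansion with truncation to build submodular functions that are hard to learn. Hiding a good solution behind a reference function goes back to Nemhauser and Wolsey [6]. Encoding information by deleting edges from a locally sparse graph is the standard space argument for distance oracles [12].

## VII. Conclusion

For $h\ge3$, a loss proportional to $h$ is unavoidable when $f$ is accessed through nearly linearly many queries, or through short labels computed without the graph. The optimal ratio in both models is $(1\pm o(1))/h$ as $h$ grows, which is $\frac{2e}{e-1}$ times the ratio of Wang et al. in the limit. For $2\le r\le h-1$, the query exponent $1+1/r$ allows the ratio $1/r$ up to a factor of $O(\log^2(2h/r))$, and no larger ratio.

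We leave three questions open. The first is whether that logarithmic gap can be closed. The second is whether nearly linear query algorithms lose anything when $h=2$. The third is whether similar lower bounds hold on graphs with $O(n)$ edges, since our hard graphs have more than $n^{1+\gamma}$.

## References

[1] Z. Wang et al., "Approximation algorithm and applications for connected submodular function maximization problems," *IEEE Trans. Netw.*, vol. 33, no. 1, 2025.

[2] S. Khuller, M. Purohit, and K. K. Sarpatwar, "Analyzing the optimal neighborhood: Algorithms for partial and budgeted connected dominating set problems," *SIAM J. Discrete Math.*, vol. 34, no. 1, 2020.

[3] I. Lamprou, I. Sigalas, and V. Zissimopoulos, "Improved budgeted connected domination and budgeted edge-vertex domination," *Theor. Comput. Sci.*, vol. 858, 2021.

[4] W. Xu et al., "An approximation algorithm for the h-hop independently submodular maximization problem and its applications," *IEEE/ACM Trans. Netw.*, vol. 31, no. 3, 2023.

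[5] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[6] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, vol. 3, no. 3, 1978.

[7] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth, "A radius-sensitive approximation algorithm for connected submodular maximization," in *Proc. AAMAS*, 2026, *arXiv:2605.30053*.

[8] E. Hrushovski, "A new strongly minimal set," *Ann. Pure Appl. Logic*, vol. 62, 1993.

[9] S. Shelah and J. Spencer, "Zero-one laws for sparse random graphs," *J. Amer. Math. Soc.*, vol. 1, 1988.

[10] J. T. Baldwin and S. Shelah, "Randomness and semigenericity," *Trans. Amer. Math. Soc.*, vol. 349, 1997.

[11] M.-F. Balcan and N. J. A. Harvey, "Submodular functions: Learnability, structure, and optimization," *SIAM J. Comput.*, vol. 47, no. 3, 2018.

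[12] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, vol. 52, no. 1, 2005.

[13] N. Garg, "Saving an epsilon: A 2-approximation for the k-MST problem in graphs," in *Proc. STOC*, 2005.

[14] D. S. Johnson, M. Minkoff, and S. Phillips, "The prize collecting Steiner tree problem: Theory and practice," in *Proc. SODA*, 2000.

[15] B. Bollobás, "The diameter of random graphs," *Trans. Amer. Math. Soc.*, vol. 267, 1981.

[16] B. Awerbuch and D. Peleg, "Sparse partitions," in *Proc. FOCS*, 1990.

[17] Y. Bartal and M. Mendel, "Multiembedding of metric spaces," *SIAM J. Comput.*, vol. 34, no. 1, 2004.

[18] Y. Bartal, "Advances in metric Ramsey theory and its applications," 2021, *arXiv:2104.03484*.

[19] I. Abraham, S. Chechik, M. Elkin, A. Filtser, and O. Neiman, "Ramsey spanning trees and their applications," 2017, *arXiv:1707.08769*.

[20] C. Chekuri, G. Even, and G. Kortsarz, "A greedy approximation algorithm for the group Steiner problem," *Discrete Appl. Math.*, vol. 154, no. 1, 2006.

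[21] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. FOCS*, 2005.

[22] G. Călinescu and A. Zelikovsky, "The polymatroid Steiner problems," *J. Combin. Optim.*, vol. 9, no. 3, 2005.

[23] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," in *Proc. SODA*, 2014.

[24] S. E. Dreyfus and R. A. Wagner, "The Steiner problem in graphs," *Networks*, vol. 1, no. 3, 1971.

[25] T.-W. Kuo, K. C.-J. Lin, and M.-J. Tsai, "Maximizing submodular set function with connectivity constraint: Theory and application to networks," *IEEE/ACM Trans. Netw.*, vol. 23, no. 2, 2015.

[26] M. Hajiaghayi and C. Yun, "Tight approximation bounds for group Steiner tree and directed Steiner tree," 2026, *arXiv:2612.22610*.

[27] T. Inamdar, S. Jana, M. Kundu, D. Lokshtanov, S. Saurabh, and M. Zehavi, "FPT approximations for connected maximum coverage," 2026, *arXiv:2601.08639*.

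[28] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *Proc. STOC*, 2003.
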